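# Lower Bounds on the Size of Single-Level Reformulations for Robust Optimization Under Controllable Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** In robust optimization under controllable uncertainty, queries narrow the intervals of $n$ uncertain cost coefficients around hedging points. For binary underlying problems with an exact linear description of size $O(n)$, Ley et al. give single-level reformulations of size $O(n)$ if the hedging points are known and $O(n^2)$ if they are unknown. We prove that a polynomial gap between the two cases is unavoidable. Our bounds count variables and inequalities and need no complexity assumption. They hold for all exact reformulations as possibly non-convex, mixed-binary polynomial problems of bounded degree whose coefficients depend analytically on the data, even after $2^{O(n\log n)}$ case distinctions.

For unknown hedging points, budgeted uncertainty, and partial queries, the worst-case size is $\Theta(n^{3/2})$ for minimum cut with $n$ arcs and $O(\sqrt n)$ nodes. It is $\Theta(n^2)$ for binary problems given by mixed-binary programs of linear size. For general uncertainty polytopes with $O(n)$ inequalities, it is $\Theta(n^2)$ already for binary queries and acyclic shortest path.

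**Keywords:** Multi-Level Optimization, Controllable Uncertainty, Single-Level Reformulation, Budgeted Uncertainty Set, Parametric Optimization, Lower Bounds

# 1 Introduction

## 1.1 Motivation

Measurements often narrow the range of an uncertain parameter without determining its value. Ley, Marx, Merkert, Niemann, and Stiller [LMM+25] model this by *queries* that shrink an interval around a *hedging point*. We call a query *partial* if it may shrink an interval by any fraction, and *binary* if each interval is either kept or reduced to a point.

Known hedging points lead to a three-level problem, KHP, and unknown hedging points to a four-level problem, UHP. Both can be reduced to a single level, but at different prices. The reformulation of KHP contains one copy of the underlying problem [LMM+25, Theorem 3.4]. That of UHP contains $n+1$ copies, where $n$ is the number of elements [LMM+25, Corollary 4.8].

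We ask how far the second reformulation can be shrunk. Since it is already non-convex, a satisfactory lower bound has to cover non-convex constraints, binary variables, and data in arbitrary positions. Definition 2.3 admits all of these, and Table 1 lists our results.

| Uncertainty set | Queries | Underlying problem | Lower bound | Upper bound |
|---|---|---|---|---|
| budgeted | partial | minimum cut, $O(\sqrt n)$ nodes | $\Omega(n^{3/2})$ | $O(n^{3/2})$ |
| budgeted | partial | acyclic shortest path | $\Omega(n\log^2 n)$ | $O(n^2)$ |
| budgeted | partial | binary, with a mixed-binary description of size $O(n)$ | $\Omega(n^2)$ | $O(n^2)$ |
| $O(n)$ inequalities | binary | acyclic shortest path | $\Omega(n^2)$ | $O(n^2)$ |

Table 1: Worst-case size of exact single-level reformulations of UHP under Assumptions 2.1 and 2.4. In rows 1, 2, and 4, KHP has size $O(n)$.

The first row is the main result. Its instances satisfy the hypotheses of [LMM+25, Corollary 4.8]. On this class, the quadratic size can be improved to $n^{3/2}$ and no further. We do not determine the exact exponent over all instances of that corollary; it lies between $3/2$ and $2$.

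The lower bounds rest on one construction. Partial queries let a single deviation act as the parameter of a parametric optimization problem. The adversary who chooses the hedging points must then balance $\Theta(n)$ options, each of which evaluates the same parametric problem at its own parameter. The resulting optimal value has more pieces than a small single-level problem can produce.

**Structure of the paper** Section 1.2 reviews related work. Section 2 defines reformulations and bounds the number of pieces of their values. Section 3 treats partial queries under budgeted uncertainty, first with lower bounds and then with a smaller reformulation. Section 4 treats binary queries.

## 1.2 Related work

**Decision-dependent information discovery** With binary queries and no query cost, UHP is decision-dependent information discovery (DDID) [VGY22]. Omer, Poss, and Rougier [OPR24] give a compact mixed-integer linear reformulation. Chen, German, Omer, and Poss [CGOP26] show that budgeted DDID is NP-complete, even for 2-selection. NP-hardness does not bound the size of a mixed-binary or non-convex reformulation. We are not aware of an earlier superlinear bound of this kind for UHP or DDID.

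**Finite adaptability** Our upper bounds combine the threshold argument of Bertsimas and Sim [BS03] with the standard use of Carathéodory's theorem to limit the number of second-stage plans [HKW15, BK17].

**Sizes of formulations** Goemans [Goe15] bounds the size of a linear extended formulation by the logarithm of the number of vertices. Gouveia, Parrilo, and Thomas [GPT13] and Fawzi and Safey El Din [FS18] obtain bounds for semidefinite formulations from algebraic degree. Lemma 2.6 adapts this principle to our setting. Its proof uses a standard perturbation from real algebraic geometry [HJ03, BPR06].

**Parametric optimization** Carstensen constructed parametric cut and path problems with many breakpoints [Car83a, Car83b]; see also [Mul99, MS01], where breakpoints yield lower bounds on parallel time. Binary problems with exponentially many breakpoints arise from binary expansions of squares [KRSZ97]. Our gadgets are versions of these examples. The new step is to embed one gadget into UHP so that its number of pieces is raised to the power $\Theta(n)$, using only $O(n)$ further elements.

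# 2 Single-level reformulations and their size

## 2.1 The problem with unknown hedging points

We use the notation of [LMM+25]. The underlying problem has a nonempty feasible set $Y\subseteq\{0,1\}^n$, whose members we identify with subsets of $[n]$. Its objective is $f(u,y)=(c+d\cdot u)^\top y$, where $c,d\ge0$ and the dot denotes the componentwise product. Scenarios $u$ lie in a nonempty polytope $\mathcal U\subseteq[0,1]^n$.

**Assumption 2.1.** *The query outcome is proportional, and the query cost $q$ is linear. The set of queries $X\subseteq[0,1]^n$ contains $\mathbf 0$ and is given by $O(n)$ linear constraints and possibly binary restrictions.*

A query $x$ and a hedging point $b$ then leave the scenarios

$$\mathcal U(x,b)=\{u\in\mathcal U\mid x_eb_e\le u_e\le x_eb_e+1-x_e\ \ \forall e\in[n]\},$$

and the problem is

$$F^*=\inf_{x\in X}\ q(x)+V(x),\qquad V(x)=\max_{b\in\mathcal B}\ \min_{y\in Y}\ \max_{u\in\mathcal U(x,b)}f(u,y).\tag{UHP}$$

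Except in Section 4.2, we use the sets of [LMM+25, Corollary 4.8],

$$\mathcal U=\Big\{u\in[0,1]^n\ \Big|\ \sum_e u_e\le\Gamma\Big\},\qquad \mathcal B=\Big\{b\in[0,1]^n\ \Big|\ \sum_e x_eb_e\le\Gamma\Big\}.$$

Substituting $a=x\cdot b$ and $u=a+v$ gives

$$V(x)=\max_{0\le a\le x,\ \mathbf 1^\top a\le\Gamma}\ \min_{y\in Y}W(a,y),\tag{1}$$

where

$$W(a,y)=(c+d\cdot a)^\top y+\max\{(d\cdot v)^\top y\mid 0\le v\le\mathbf 1-x,\ \mathbf 1^\top v\le\Gamma-\mathbf 1^\top a\}.$$

**Observation 2.2.** *If $q=0$ and $X$ has a componentwise largest member $\xi$, then $F^*=V(\xi)$.*

*Proof.* Let $x\le\xi$. Every hedging point $b$ that is feasible for $\xi$ is feasible for $x$, and $\mathcal U(\xi,b)\subseteq\mathcal U(x,b)$. Hence $V(\xi)\le V(x)$. □

All our lower-bound instances are of this type. The bounds therefore also apply to the evaluation of one fixed query, as in [LMM+25, Lemma 4.6].

## 2.2 Formalization of reformulations

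Equivalence in [LMM+25] means equality of optimal values for all values of the parameters. The way in which parameters enter must be restricted, since otherwise the constant objective $F^*$ would be a reformulation. We restrict it only mildly.

A *family* is a set of instances whose data depend polynomially on a vector $\delta$ from a nonempty open box $T\subseteq\mathbb R^K$. In our lower bounds, $\delta$ consists of $K$ entries of $d$, and all other data are fixed. Let $\mathcal A$ be the ring of real-analytic functions on $T$. By the identity theorem, $\mathcal A$ is an integral domain.

**Definition 2.3** (Reformulation)**.** *A* single-level problem *of degree $\Delta\ge2$ has the form*

$$\inf_z\{p_0(\delta,z)\mid p_i(\delta,z)=0\ \ \forall i\in I,\quad p_j(\delta,z)\ge0\ \ \forall j\in J\},$$

*where $I,J$ are finite and all $p_i,p_j\in\mathcal A[z]$, including $p_0$, have degree at most $\Delta$. Its* size *is the number of real variables plus $|J|$.*

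*A* reformulation *of size $s$ with $L$* cases *is a list of $L$ such problems, each of size at most $s$, such that for every rational $\delta\in T$ at least one of them has value $F^*(\delta)$.*

Equations are free of charge, so binary variables and complementarity conditions are covered. A bounded integer variable counts with the length of its binary expansion; unbounded integer variables are not covered. We require neither convexity nor attainment of the infimum, and the dependence on the fixed data is arbitrary.

Cases model preprocessing. For example, [LMM+25, Corollary 4.8] sorts the deviations, which gives $n!$ cases.

**Assumption 2.4.** *In asymptotic statements, reformulations have degree $O(1)$ and $2^{O(n\log n)}$ cases.*

## 2.3 Counting pieces

**Definition 2.5** (Piece)**.** *A* piece *of $F^*$ is a function in $\mathcal A$ that agrees with $F^*$ on a nonempty open subset of $T$.*

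**Lemma 2.6.** *If a family has a reformulation of size $s$ and degree $\Delta$ with $L$ cases, then $F^*$ has at most $L(2\Delta+1)^s$ pieces.*

*Proof.* Consider one case, with value $\operatorname{val}(\delta)$. We construct a nonzero polynomial $Q\in\mathcal A[\tau]$ of degree at most $(2\Delta+1)^s$ such that $Q(\delta,\operatorname{val}(\delta))=0$ whenever the value is finite.

After introducing squared slack variables, we may assume that there are $s$ variables and only equations. Let $N=2\Delta+2$ and, for $M,\varepsilon>0$, put

$$H(z)=p_0+M\sum_{i\in I}p_i^2+\varepsilon\sum_{j\in[s]}z_j^N.$$

Fix $\delta$ with finite value. The function $p_0+\varepsilon\sum_jz_j^N$ is coercive, so it attains a minimum $m_\varepsilon$ on the feasible set. Likewise, $H$ attains a minimum $m_{M,\varepsilon}\le m_\varepsilon$ on $\mathbb R^s$. As $M\to\infty$, the minimizers of $H$ stay in a compact set and their accumulation points are feasible. Therefore

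$$\lim_{M\to\infty}m_{M,\varepsilon}=m_\varepsilon,\qquad\lim_{\varepsilon\downarrow0}m_\varepsilon=\operatorname{val}(\delta).\tag{2}$$

Next, we eliminate $z$, treating $\delta,M,\varepsilon$ symbolically. We have $\partial_jH=\varepsilon Nz_j^{N-1}+r_j$ with $\deg_z r_j<N-1$. Replacing $z_j^{N-1}$ by $-r_j/(\varepsilon N)$ thus lowers the degree of a monomial and preserves its value at all critical points of $H$.

Let $\mu(z)$ be the vector of the $(N-1)^s$ monomials whose exponents are all at most $N-2$. Repeated replacement gives a square matrix $C$ over $\mathcal A[M,\varepsilon,\varepsilon^{-1}]$ with

$$H(z)\mu(z)=C\mu(z)$$

at every critical point. Since $\mu(z)$ contains the entry $1$, the polynomial $\chi=\det(\tau\,\mathrm{Id}-C)$ vanishes at $\tau=m_{M,\varepsilon}$. It is monic in $\tau$ of degree $(2\Delta+1)^s$.

Let $\chi'\ne0$ be the coefficient of the highest power of $M$ in $\chi$. Let $Q\ne0$ be the coefficient of the lowest power of $\varepsilon$ in $\chi'$. Dividing by these powers and taking the two limits in (2), in that order, gives $Q(\delta,\operatorname{val}(\delta))=0$.

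Finally, let $P\in\mathcal A[\tau]$ be the product of these polynomials over all cases. It is nonzero and has degree at most $L(2\Delta+1)^s$. For a piece $\ell$, the analytic function $P(\delta,\ell(\delta))$ vanishes at the rational points of an open set, and hence on all of $T$. Thus every piece is a root of $P$ in the integral domain $\mathcal A$, and there are at most $\deg P$ roots. □

# 3 Partial queries under budgeted uncertainty

We construct instances with an explicit optimal value in Section 3.1 and count their pieces in Section 3.2. Section 3.3 contains the upper bound.

**Comparison with KHP** In KHP, the minimax theorem replaces all responses of the optimizer by one point of $\operatorname{conv}(Y)$, and one multiplier prices the budget. In UHP, the adversary moves again after seeing the response. Each response therefore has its own multiplier. Our construction fixes these multipliers at independent parameters $\delta_1,\dots,\delta_K$.

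## 3.1 Construction of the instances

**Definition 3.1** (Gadget)**.** *A* gadget *consists of a nonempty set $Y_0\subseteq\{0,1\}^{E_0}$, vectors $\alpha,\beta\ge0$, and a number $\Lambda>0$. Its* profile *is the piecewise linear function*

$$\psi(\lambda)=\min_{y\in Y_0}(\alpha+\lambda\beta)^\top y,\qquad\lambda\in[0,\Lambda].$$

**Definition 3.2** (Selector)**.** *A* selector *has a set $S$ of* sensors*,* probes *$t_1,\dots,t_K$, and possibly further elements with fixed nonnegative costs. It comes with an open box $T\subseteq(0,1)^K$, a tolerance $\varepsilon\in(0,1]$, and $K$ sets of elements $O_1,\dots,O_K$, called* options*. With $S_k=O_k\cap S$, we require:*

*(a) The fixed costs in $O_k$ sum to some $\kappa_k\in[0,4]$, and each sensor $e$ belongs to $n_e\ge1$ options.*

*(b) We have $t_k\in O_k$, and $t_j\in O_k$ implies $\delta_j\le\delta_k$ for all $\delta\in T$.*

*(c) For all $\delta\in T$, $R\in[\frac12,1]$, and $g_1,\dots,g_K\in[0,\varepsilon]$, there is $w\in\mathbb R^S_{\ge0}$ with*

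$$\sum_{e\in S_k}w_e=10R-\kappa_k-R\delta_k-g_k\qquad\forall k\in[K].\tag{3}$$

Condition (c) will allow the adversary to make all options equally expensive.

**Example 3.3** (Parallel selector)**.** *Let $O_k$ consist of $t_k$ and a sensor of its own. With $T=(0,1)^K$, $\varepsilon=1$, and $\kappa_k=0$, this is a selector, since the right-hand side of (3) is positive.*

We combine a gadget and a selector on disjoint elements with one more element $e_0$, the *bypass*. Choose $\eta>0$ so small that

$$h:=\eta\Lambda\beta\quad\text{satisfies}\quad\mathbf 1^\top h\le\tfrac12,$$

and

$$g(t):=\eta\,\psi(\Lambda(1-t))=\min_{y\in Y_0}(\eta\alpha+(1-t)h)^\top y\le\varepsilon\qquad\forall t\in[0,1].$$

Set $\Gamma=1$, $q=0$, $X=\prod_e[0,\xi_e]$, and

$$Y=\{\{e_0\}\}\cup\{O_k\cup y\mid k\in[K],\ y\in Y_0\},$$

with the data of Table 2.

| Element $e$ | $c_e$ | $d_e$ | $\xi_e$ |
|---|---|---|---|
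| bypass | $0$ | $10$ | $0$ |
| sensor | $0$ | $10K/n_e$ | $1$ |
| probe $t_k$ | $0$ | $\delta_k$ | $0$ |
| fixed-cost element | its cost | $0$ | $0$ |
| gadget element | $\eta\alpha_e$ | $1$ | $1-h_e$ |

Table 2: Data of the combined instance

**Theorem 3.4** (Summation formula)**.** *For all $\delta\in T$, the combined instance has the optimal value*

$$F^*(\delta)=10\cdot\frac{10K+\sum_k\kappa_k+\sum_kg(\delta_k)}{20K-\sum_k\delta_k}.\tag{4}$$

*Proof.* By Observation 2.2, we evaluate (1) at $x=\xi$. Fix a feasible $a$ and let $R=1-\mathbf 1^\top a$ be the remaining budget. For the bypass, $W(a,\{e_0\})=10R$.

Consider a solution $O_k\cup y$. Sensors cannot deviate further, the probes in $O_k$ have deviation at most $\delta_k$, and a gadget element can absorb at most $h_e$ of the remaining budget. Hence

$$W(a,O_k\cup y)\le\kappa_k+\sum_{e\in S_k}d_ea_e+\sum_{e\in y}a_e+R\delta_k+(\eta\alpha+(1-\delta_k)h)^\top y.\tag{5}$$

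If $R\ge\frac12$, equality holds: take $v_e=h_e$ for $e\in y$ and $v_{t_k}=R-h^\top y$.

First, we prove the upper bound in (4). Let $W_{\min}=\min_{y\in Y}W(a,y)$. For each $k$, apply (5) with a gadget solution that attains $g(\delta_k)$. In the sum of these inequalities, each sensor variable $a_e$ has coefficient $10K$ and each gadget variable $a_e$ has coefficient at most $K$. Thus

$$KW_{\min}\le\sum_k(\kappa_k+g(\delta_k))+R\sum_k\delta_k+10K(1-R).$$

The right-hand side decreases in $R$, and the bypass gives $R\ge W_{\min}/10$. Substituting this and rearranging bounds $W_{\min}$ by the right-hand side of (4).

For the lower bound, write that right-hand side as $10R^*$. Then $\frac12\le R^*\le\frac{15}{19}$. Take $w$ from (3) with $R=R^*$ and $g_k=g(\delta_k)$. Set $a_e=w_e/d_e$ for sensors and $a_e=0$ otherwise. By the definition of $R^*$,

$$\mathbf 1^\top a=\frac1{10K}\sum_k\sum_{e\in S_k}w_e=\frac1{10K}\sum_k\big(10R^*-\kappa_k-R^*\delta_k-g(\delta_k)\big)=1-R^*.$$

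So $a$ is feasible and leaves the budget $R^*$. Since (5) holds with equality, the best solution for every option costs exactly $10R^*$, as does the bypass. □

**Corollary 3.5.** *If $g$ has at least $\sigma$ distinct slopes on each of the $K$ intervals whose product is $T$, then $F^*$ has at least $\sigma^K$ pieces.*

*Proof.* Choose a linear piece of $g$ for each coordinate. On the resulting open box, (4) agrees with a function in $\mathcal A$. All these functions have the same denominator, and different tuples of slopes give different numerators. □

## 3.2 Lower bounds for UHP

For minimum cut, $Y$ consists of the sets of arcs leaving a node set that contains the source but not the sink. Parallel arcs are allowed. We need a gadget and a selector with few nodes. The gadget is a variant of the examples in [Car83a, Mul99] with evenly spaced pieces.

**Lemma 3.6.** *For every $r\ge1$, there is a minimum cut gadget with $2r+2$ nodes, $r^2+3r$ arcs, and $\Lambda=2^r$ whose profile is affine on each interval $[k+\frac14,k+\frac34]$, $k=0,\dots,2^r-1$, with pairwise distinct slopes.*

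*Proof.* Let $M=2^{r+4}$. Besides source and sink, take nodes $v_i,\bar v_i$ for $i=0,\dots,r-1$. The arcs and their weights $\alpha_e+\lambda\beta_e$ are:

- $(\text{source},v_i)$ and $(\bar v_i,\text{sink})$, with weight $M^i\lambda$;
- $(v_i,\text{sink})$ and $(\text{source},\bar v_i)$, with weight $M^i2^i$;
- $(v_i,\bar v_j)$ and $(v_j,\bar v_i)$ for $j>i$, with weight $M^i2^j$.

Let $z_i,\bar z_i\in\{0,1\}$ indicate whether $v_i,\bar v_i$ are on the source side. The cut has weight $\sum_iM^iC_i$, where

$$C_i=(1-z_i+\bar z_i)\lambda+z_i\Big(2^i+\sum_{j>i}2^j(1-\bar z_j)\Big)+(1-\bar z_i)\Big(2^i+\sum_{j>i}2^jz_j\Big)\ge0.$$

Fix $\lambda\in[k+\frac14,k+\frac34]$. Consider the reference cut in which $z$ is the binary expansion of $k$ and $\bar z=\mathbf 1-z$. Both large brackets then equal the integer $\tau_i=2^i+\sum_{j>i}2^jz_j$, and $z_i=1$ if and only if $\lambda>\tau_i$. Hence $C_i=2\min\{\lambda,\tau_i\}\le2^{r+1}$.

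For any other cut, let $i$ be the largest index at which $(z_i,\bar z_i)$ differs from the reference. The terms with larger index are unchanged, and $C_i$ grows by at least $|\lambda-\tau_i|\ge\frac14$. The terms with smaller index save at most $2^{r+1}\sum_{j<i}M^j<M^i/4$. So the reference cut is optimal. Its slope $2\sum_iM^i(1-z_i)$ determines $k$. □

**Lemma 3.7** (Grid selector)**.** *Index sensors, probes, and options by $[m]^2$. Let $O_{ij}$ contain the sensors and probes $(i',j')$ with $i'\le i$ and $j'\le j$, a row element of cost $2(m-i)/m$, and a column element of cost $2(m-j)/m$. Let $\varepsilon=1/(8m^2)$, and let $T$ be given by*

$$\delta_{ij}\in1-\frac{(m+1-i)(m+1-j)}{m^2}+(0,\varepsilon).$$

*This is a selector with $K=m^2$.*

*Proof.* Condition (a) and $T\subseteq(0,1)^K$ are immediate. Increasing $i$ or $j$ by one increases $\delta_{ij}$ by an amount between $7\varepsilon$ and $1/m+\varepsilon$. This gives (b).

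For (c), let $f_{ij}$ be the right-hand side of (3), and set $f_{0j}=f_{i0}=0$. The system is solved by the mixed differences

$$w_{ij}=f_{ij}-f_{i-1,j}-f_{i,j-1}+f_{i-1,j-1}.$$

It remains to check their signs.

For $i,j\ge2$, the mixed difference of $\kappa$ is zero, that of $\delta$ is at most $-8\varepsilon+2\varepsilon$, and that of $g$ is at most $2\varepsilon$. Thus $w_{ij}\ge6R\varepsilon-2\varepsilon>0$.

For $i\ge2$, we have $w_{i1}\ge2/m-(1/m+\varepsilon)-\varepsilon>0$, and $w_{1i}>0$ by symmetry. Finally, $w_{11}\ge5-4-2\varepsilon>0$. □

**Theorem 3.8** (Minimum cut)**.** *Let $m\ge16$ be a power of two. There is a family of UHP instances with partial queries and budget $\Gamma=1$ whose underlying problem is minimum cut in a digraph with $4m+1$ nodes and $n=3m^2+7m+1$ arcs, such that every reformulation of size $s$ and degree $\Delta$ with $L$ cases satisfies*

$$s\log_2(2\Delta+1)+\log_2L\ \ge\ m^2(m-3-2\log_2m).$$

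*Under Assumption 2.4, $s=\Omega(n^{3/2})$.*

*Proof.* Take a source, a sink, and a node $o$. The bypass is the arc from the source to $o$. Between $o$ and the sink, insert the gadget of Lemma 3.6 with $r=m$, and two paths

$$o=\rho_1\to\rho_2\to\dots\to\rho_{m+1}=\text{sink},\qquad o=\gamma_{m+1}\to\gamma_m\to\dots\to\gamma_1=\text{sink}.$$

The arcs $(\rho_i,\rho_{i+1})$ and $(\gamma_{j+1},\gamma_j)$ are the row and column elements of Lemma 3.7. Each gets a reverse arc with $c_e=10$ and $d_e=\xi_e=0$. Sensor and probe $(i,j)$ are two parallel arcs from $\rho_i$ to $\gamma_j$. This gives the stated numbers of nodes and arcs.

The set $\{e_0\}$ is a cut. A cut that contains $e_0$ or a reverse arc costs at least as much as $\{e_0\}$ in every scenario, so its presence does not affect $F^*$.

In every remaining cut, $o$ is on the source side. Moreover, for some $i,j\in[m]$, the row nodes on the source side are $\rho_1,\dots,\rho_i$, and the column nodes on the sink side are $\gamma_1,\dots,\gamma_j$. These cuts are exactly the sets $O_{ij}\cup y$ with $y\in Y_0$. Hence Theorem 3.4 applies.

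As $\delta_{ij}$ runs through its interval, $2^m(1-\delta_{ij})$ runs through an interval with integral endpoints and length $\sigma=2^m/(8m^2)$. By Lemma 3.6 and Corollary 3.5, $F^*$ has at least $\sigma^{m^2}$ pieces. Lemma 2.6 completes the proof. □

**Corollary 3.9** (Separation of UHP from KHP)**.** *For infinitely many $n$, there is a set $Y\subseteq\{0,1\}^n$ whose convex hull is given by nonnegativity and a totally unimodular system of $O(n)$ equations, with the following property. Under budgeted uncertainty and partial queries, KHP has a reformulation of size $O(n)$, while some family of UHP instances requires size $\Omega(n^{3/2})$.*

*Proof.* For the digraph above, use the system

$$y_{vw}-y'_{vw}=\pi_v-\pi_w\quad\text{for each arc }(v,w),\qquad\pi_{\text{source}}=1,\quad\pi_{\text{sink}}=0.$$

All variables are nonnegative and are bounded by one through slack variables. The system is totally unimodular, so its vertices are binary. We give all new elements $c_e=d_e=\xi_e=0$.

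Every cut occurs as the $y$-part of a vertex, and every such $y$-part contains a cut. Thus $F^*$ is unchanged, and the number of elements grows by a constant factor. The bound for KHP is [LMM+25, Theorem 3.4]. □

With the parallel selector, any gadget can be used.

**Theorem 3.10.** *For infinitely many $n$, there are families of UHP instances with $n$ elements, partial queries, and budget $\Gamma=1$ that, under Assumption 2.4, require size*

*(a) $\Omega(n\log^2n)$, where the underlying problem is acyclic shortest path;*

*(b) $\Omega(n^2)$, where $Y\subseteq\{0,1\}^n$ is given by a mixed-binary linear system with $O(n)$ variables and constraints.*

*Proof.* (a) For infinitely many $N$, there is a simple acyclic digraph with $N$ nodes and arc lengths affine in $\lambda$ whose shortest source-sink distance has $N^{\Omega(\log N)}$ breakpoints [Car83b, MS01].

Shift $\lambda$ so that all breakpoints lie in some interval $(0,\Lambda)$. Number the nodes topologically and add $M(1+\lambda)(j-i)$ to each arc $(i,j)$. For large $M$, this makes $\alpha$ and $\beta$ nonnegative, and it changes all source-sink path lengths equally.

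Combine this gadget with Example 3.3 for $K=N^2$. The options are parallel paths of two arcs in front of the gadget, and the bypass is one source-sink arc. Then $n=\Theta(N^2)$, and $F^*$ has $2^{\Omega(n\log^2n)}$ pieces by Corollary 3.5. Apply Lemma 2.6.

(b) Let $Y_0\subseteq\{0,1\}^{3r}$ contain, for each $k=0,\dots,2^r-1$, the binary expansions of $2^r-1-k$ and $k(k+1)$. With powers of two as weights and $\Lambda=2^r$, solution $k$ costs

$$k(k+1)+2\lambda(2^r-1-k).$$

Up to a term independent of $k$, this is $(k+\frac12-\lambda)^2$. Hence the profile has $2^r$ slopes. Example 3.3 with $K=r$ gives $n=5r+1$ and at least $2^{r^2}$ pieces, and Lemma 2.6 gives the bound.

If $z$ denotes the first expansion, then $k(k+1)=2^rk-\sum_i2^ikz_i$. Each product $kz_i$ has an exact linearization with one continuous variable and four inequalities. Choosing an option or the bypass, and switching the gadget off for the bypass, takes $O(n)$ further variables and constraints. □

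## 3.3 A smaller single-level reformulation for UHP

We now show that Theorems 3.8 and 3.10(b) are tight up to constant factors.

**Definition 3.11.** *The set $Y$ has a* description of length $\nu$ *if $Y=\{y(z)\mid z\in Z\}$, where $y(\cdot)$ is a polynomial map of degree at most two and $Z\subseteq\mathbb R^\nu$ is given by $O(\nu)$ constraints of degree at most two.*

Cuts in a digraph with $\nu$ nodes have such a description, with binary $z$ and $y_{vw}=z_v(1-z_w)$. A mixed-binary linear system of size $O(n)$ is a description of length $O(n)$.

**Lemma 3.12.** *Let $\mathcal F$ be a nonempty finite set of affine functions on $\mathbb R^n$, and let $P\subseteq\mathbb R^n$ be a nonempty polytope. Then*

$$\max_{a\in P}\min_{\Phi\in\mathcal F}\Phi(a)=\min_{\Phi\in\operatorname{conv}\mathcal F}\max_{a\in P}\Phi(a),$$

*and convex combinations of $n+2$ members of $\mathcal F$ suffice.*

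*Proof.* Apply the minimax theorem, and then Carathéodory's theorem in the $(n+1)$-dimensional space of affine functions. □

**Theorem 3.13.** *Let $Y\subseteq\{0,1\}^n$ have a description of length $\nu$. Under Assumption 2.1 and budgeted uncertainty, UHP has a reformulation of degree six with $O(n(\nu+\sqrt n))$ variables and constraints. Its cases are the orders of the deviations.*

*Proof.* Dualize the maximization in $W(a,y)$, with multiplier $\theta\ge0$ for the budget. Since $y$ is binary, $W(a,y)=\min_{\theta\ge0}\Phi_{\theta,y}(a)$, where

$$\Phi_{\theta,y}(a)=\Gamma\theta+\sum_e\big(c_e+(1-x_e)(d_e-\theta)^+\big)y_e+\sum_e(d_ey_e-\theta)a_e.\tag{6}$$

This is piecewise linear in $\theta$ and eventually non-decreasing. As in [BS03], the minimum is therefore attained in $\{0,d_1,\dots,d_n\}$. We call such a pair $(\theta,y)$ a *plan*. By (1) and Lemma 3.12, $V(x)$ is attained by a convex combination of $n+2$ plans.

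To encode a threshold with few variables, write $d_1,\dots,d_n$ into a square array $(\theta_{ij})$ of side $\lceil\sqrt{n+1}\,\rceil$ and fill it up with zeros. Plan $k\in[n+2]$ gets a weight $p_k$, a point $z^k\in Z$, and binary unit vectors $\mu^k,\hat\mu^k$ that select a row and a column. The following polynomials are abbreviations and not additional variables:

$$\bar y_e=\sum_kp_ky_e(z^k),\qquad\bar\theta=\sum_{k,i,j}p_k\mu^k_i\hat\mu^k_j\theta_{ij},\qquad\bar r_e=\sum_{k,i,j}p_k\mu^k_i\hat\mu^k_j(d_e-\theta_{ij})^+y_e(z^k).$$

Dualizing the maximization over $a$ yields

$$\begin{aligned}
\inf\quad&q(x)+\Gamma(\bar\theta+\omega)+\sum_e\big(c_e\bar y_e+(1-x_e)\bar r_e+x_e\sigma_e\big)\\
\text{s.t.}\quad&\sigma_e+\omega\ge d_e\bar y_e-\bar\theta\qquad\forall e\in[n]\\
&z^k\in Z,\quad\mu^k,\hat\mu^k\text{ binary unit vectors}\qquad\forall k\in[n+2]\\
&\mathbf 1^\top p=1,\quad p,\sigma,\omega\ge0,\quad x\in X.
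\end{aligned}\tag{7}$$

Each plan takes $O(\nu+\sqrt n)$ variables and constraints. Once the order of the deviations is fixed, all coefficients are polynomials in the data. □

Problem (7) saves variables and constraints by using dense polynomials. It shows that our bounds are tight in this measure; we do not claim that it is faster to solve.

# 4 Binary queries

## 4.1 Budgeted uncertainty

Partial queries are essential in Section 3. Without them, none of its lower bounds holds under Assumption 2.4.

**Theorem 4.1.** *Let $X,Y\subseteq\{0,1\}^n$ be fixed. Under budgeted uncertainty, UHP has a reformulation by linear programs of size $O(n)$ with $2^{O(n\log n)}$ cases. In particular, $F^*$ has at most $2^{O(n\log n)}$ pieces.*

*Proof.* Fix $x\in X$ and an order of the deviations, and let $d_{n+1}=0$. For a plan $(d_k,y)$, the sum $\sum_e(1-x_e)(d_e-d_k)^+y_e$ is a linear form in $d$ with integer coefficients in $[-n,n]$. Let $\zeta(k,y)\in\mathbb Z^{3n+1}$ consist of these coefficients, the vector $y$, and the $k$-th unit vector of $\mathbb R^{n+1}$. Then (6) is linear in $\zeta(k,y)$.

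Let $P$ be the convex hull of these vectors and $p=\dim P$. Triangulate $P$ using its vertices, and project its affine hull injectively onto $p$ coordinates. Each maximal simplex then has volume at least $1/p!$. So there are at most $p!(2n)^p=2^{O(n\log n)}$ maximal simplices.

A case consists of a query, an order, and a maximal simplex. Fixing the query and the at most $3n+2$ plans at the vertices of this simplex turns (7), with this number of plans, into a linear program of size $O(n)$ in the weights, $\sigma$, and $\omega$. Its value is $F^*$ if the order is correct, the query is optimal, and the simplex contains the average $\zeta$ of an optimal combination of plans. The last statement follows from Lemma 2.6. □

The theorem gives no efficient way to find the right case. It shows that partial queries raise the largest possible number of pieces from $2^{O(n\log n)}$ to at least $2^{\Omega(n^2)}$.

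## 4.2 Polyhedral uncertainty

For a general polytope $\mathcal U$, the gadget can be moved into the uncertainty set. In this subsection, queries are binary and $\mathcal B=\mathcal U$, as in DDID. We use the tent-map approximation of a parabola [Yar17] in its linear programming form [BHH22].

**Lemma 4.2.** *For $\tau\in[0,1]$, let*

$$\varphi_r(\tau)=\max\Big\{\sum_{i=1}^r4^{-i}w_i\ \Big|\ w_0=\tau,\ \ 0\le w_i\le\min\{2w_{i-1},2-2w_{i-1}\}\ \ \forall i\in[r]\Big\}.$$

*Then $\varphi_r$ is the linear interpolation of $\tau(1-\tau)$ at the multiples of $2^{-r}$.*

*Proof.* The claim holds for $\varphi_0=0$. For $r\ge1$ and $t=\min\{2\tau,2-2\tau\}$, we have

$$\varphi_r(\tau)=\tfrac14\max_{0\le w\le t}\big(w+\varphi_{r-1}(w)\big).$$

By induction, the function being maximized interpolates $2w-w^2$ and is thus non-decreasing. So $w=t$ is optimal. The map $\tau\mapsto t$ sends each grid interval of length $2^{-r}$ affinely onto one of length $2^{-(r-1)}$, and $(2t-t^2)/4=\tau(1-\tau)$. □

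**Theorem 4.3.** *Consider binary queries, $\mathcal B=\mathcal U$, and polytopes $\mathcal U$ with $O(n)$ inequalities, under Assumptions 2.1 and 2.4.*

*(a) For every $n=3r$, there is a family of acyclic shortest path instances that requires size $\Omega(n^2)$.*

*(b) If $Y$ has a description of length $O(n)$, then size $O(n^2)$ and one case suffice.*

*Proof.* (a) Take $r$ parallel paths, the $k$-th consisting of a sensor $s_k$ and a probe $t_k$. They are followed by a single path with arcs $f_1,\dots,f_r$. Set $c=0$, $d_{s_k}=r$, $d_{t_k}=\delta_k\in(0,1)$, and $d_{f_i}=4^{-i}$. Only sensors can be queried, at no cost.

The polytope $\mathcal U\subseteq[0,1]^n$ requires that $\sum_ku_{s_k}\le1$, that all $u_{t_k}$ have a common value $w_0$, and that $w_i=u_{f_i}$ satisfy the inequalities of Lemma 4.2.

After the sensor values $a_k$ are revealed, path $k$ has worst-case cost $ra_k+g(\delta_k)$, where

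$$g(t)=\max_{\tau\in[0,1]}\big(t\tau+\varphi_r(\tau)\big)\in[0,1].$$

Averaging over $k$ shows that $F^*$ is at most $G:=1+\frac1r\sum_kg(\delta_k)$. The values $a_k=(G-g(\delta_k))/r$ are nonnegative, sum to one, and attain this bound. Thus $F^*=G$.

By Lemma 4.2, the maximum defining $g(t)$ is attained at a grid point nearest to $(1+t)/2$, and this grid point is the slope of $g$. Hence $g$ has at least $2^{r-1}$ slopes on $(0,1)$, and $F^*$ has at least $2^{r(r-1)}$ pieces. Apply Lemma 2.6.

(b) Write $\mathcal U=\{u\mid Cu\le h\}$. For $b\in\mathcal U$, strong duality expresses the innermost maximum as

$$c^\top y+\min\{h^\top\lambda+(x\cdot\gamma)^\top b\mid C^\top\lambda+x\cdot\gamma=d\cdot y,\ \lambda\ge0\}.$$

The dual feasible set does not depend on $b$, so one point from each of its minimal faces suffices. Lemma 3.12 therefore applies, and $n+2$ triples $(z^k,\lambda^k,\gamma^k)$ with convex weights $p_k$ attain $V(x)$.

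Dualizing the maximization over $b$ adds $\lambda^0\ge0$ with $C^\top\lambda^0=\sum_kp_k\,x\cdot\gamma^k$ and gives the objective

$$q(x)+h^\top\lambda^0+\sum_kp_k\big(c^\top y(z^k)+h^\top\lambda^k\big).$$

This problem has bounded degree and size $O(n^2)$. □

For KHP on the instances in (a), exchanging the two inner levels and dualizing, as in the proof of [LMM+25, Theorem 3.4], still gives size $O(n)$. Here the gap between known and unknown hedging points is a full factor of $n$.

# 5 Conclusion and outlook

The larger size of the single-level reformulation for unknown hedging points reflects a property of the problem. Within the class of reformulations considered here, no linear-size counterpart of the result for known hedging points exists, even for totally unimodular underlying problems and budget one. The worst-case size is $\Theta(n^{3/2})$ for dense minimum cut. It is $\Theta(n^2)$ if either the underlying problem or the uncertainty polytope may have an arbitrary description of linear size.

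Two questions remain open. The first is whether size $o(n^2)$ suffices under budgeted uncertainty whenever $\operatorname{conv}(Y)$ has $O(n)$ inequalities. The second concerns approximate reformulations. Our instances have polynomial encoding length but use numbers of exponentially different magnitudes, so counting their pieces does not rule out small formulations with a small error.

## References

[BHH22] Benjamin Beach, Robert Hildebrand, and Joey Huchette. Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization*, 84:869–912, 2022.

[BK17] Christoph Buchheim and Jannis Kurtz. Min–max–min robust combinatorial optimization. *Mathematical Programming*, 163:1–23, 2017.

[BPR06] Saugata Basu, Richard Pollack, and Marie-Françoise Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[BS03] Dimitris Bertsimas and Melvyn Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

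[Car83a] Patricia J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26:64–75, 1983.

[Car83b] Patricia J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[CGOP26] Xiaoyu Chen, Samuel German, Jérémy Omer, and Michael Poss. Robust decision-dependent information discovery is harder than robust optimization, 2026. arXiv:2611.32110.

[FS18] Hamza Fawzi and Mohab Safey El Din. A lower bound on the positive semidefinite rank of convex bodies. *SIAM Journal on Applied Algebra and Geometry*, 2(1):126–139, 2018.

[Goe15] Michel X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11, 2015.

[GPT13] João Gouveia, Pablo A. Parrilo, and Rekha R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.

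[HJ03] Bernard Hanzon and Dorina Jibetean. Global minimization of a multivariate polynomial using matrix methods. *Journal of Global Optimization*, 27:1–23, 2003.

[HKW15] Grani A. Hanasusanto, Daniel Kuhn, and Wolfram Wiesemann. K-adaptability in two-stage robust binary programming. *Operations Research*, 63(4):877–891, 2015.

[KRSZ97] Ulrich H. Kortenkamp, Jürgen Richter-Gebert, Aravamuthan Sarangarajan, and Günter M. Ziegler. Extremal properties of 0/1-polytopes. *Discrete & Computational Geometry*, 17:439–448, 1997.

[LMM+25] Eva Ley, Rebecca Marx, Maximilian Merkert, Tim Niemann, and Sebastian Stiller. Robust optimization under controllable uncertainty. Optimization Online, version of July 2, 2025.

[MS01] Ketan Mulmuley and Pradyut Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2):253–267, 2001.

[Mul99] Ketan Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing*, 28(4):1460–1509, 1999.

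[OPR24] Jérémy Omer, Michael Poss, and Maxime Rougier. Combinatorial robust optimization with decision-dependent information discovery and polyhedral uncertainty. *Open Journal of Mathematical Optimization*, 5, article no. 5, 2024.

[VGY22] Phebe Vayanos, Angelos Georghiou, and Han Yu. Robust optimization with decision-dependent information discovery, 2022. arXiv:2004.08490.

[Yar17] Dmitry Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.
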